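# High precision pricing of Bermuda and American type basket spread options is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $B$ be a $d$-dimensional Brownian motion on a filtered probability space, and let $X$ be the $\mathbb R^D$-valued solution of

$$dX_t=\sigma(X_t)\,dB_t+b(X_t)\,dt,\qquad X_0=x,\quad t\in[0,1].$$

Time may be one of the coordinates. Given a reward $g$, put

$$v^N(x)=\sup_\tau E[g(X_\tau)].$$

Here $\tau$ runs over the stopping times with values in $\{0,1/N,\dots,1\}$ if $N<\infty$ (Bermuda type), and in $[0,1]$ if $N=\infty$ (American type). For $N<\infty$ we also put

$$\Delta^N(x)=\sup_{\tau\ge 1/N}E[g(X_\tau)]-g(x).$$

Thus $v^N=g+(\Delta^N)^+$, and immediate exercise is optimal exactly when $\Delta^N(x)\le0$.

Kusuoka [9] points out that backward induction is difficult for large $D$ because a function on $\mathbb R^D$ has to be kept in memory. The method of Longstaff and Schwartz [11] keeps regression coefficients instead, and Lemma 2 of [9] shows that they only have to produce the correct sign. This suggests two questions. How much memory does pricing really require? Can the sign be stored in a short form that is quick to evaluate? We answer them for the case where many digits of the price are wanted.

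Our main example is the Black–Scholes model with constant coefficients,

$$S^i_t=x_i\exp\big(\sigma_i\cdot B_t+(r-q_i-|\sigma_i|^2/2)t\big),\qquad i=1,\dots,D,$$

with the reward

$$e^{-rt}\Big(K-\sum_{i=1}^Da_iS^i_t\Big)^+,\qquad a_i\in\{1,-1\}.\tag{1}$$

Weights are absorbed in the initial prices $x_i>0$, and $g(x)$ denotes the reward at time $0$. If all $a_i=1$, this is an ordinary basket put. Otherwise it is an option on the spread between two baskets.

The *basket pricing problem* has the following input: the signs $a_i$, rational $x_i,\sigma_i,q_i,r,K$ in binary, $N$ in binary or $N=\infty$, and an integer $L$ in unary which bounds $|r|,|q_i|,|\sigma_i|$. The output is a number within $2^{-L}$ of $v^N(x)$. We call such a problem PSPACE-complete if it can be solved in polynomial space, and one call to any solver is enough to decide any language of PSPACE in polynomial time.

We prove the following.

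- For Lipschitz SDEs and rewards which satisfy the size and computability conditions (A1) and (A2) of Section 3, polynomial memory is enough, even with continuous exercise (Theorem 7).
- The basket pricing problem is PSPACE-complete, both for Bermuda and for American type. Hardness holds for spread options in one explicit sequence of models with bounded volatilities and bounded positive yields, where only the initial prices vary. For Bermuda type it also holds for ordinary basket puts, if yields of both signs are allowed (Theorem 8 and Corollary 9).
- In that sequence of models the Bermuda exercise rule cannot be stored in polynomially many bits and evaluated in polynomial time, however long the precomputation, unless $\mathrm{PSPACE}\subset\mathrm P/\mathrm{poly}$ (Corollary 10).

The European price of (1) is, up to $2^{-L}$, a Riemann sum of exponentially many terms, each computable in polynomial time. It can therefore be found with a $\#\mathrm P$ oracle. So early exercise is strictly harder than high dimensional integration, unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$.

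The closest earlier result known to us is that of Braverman and Pasricha [2]. They prove PSPACE-hardness for compound options with unboundedly many layers, written on a general computationally tractable security. Chalasani, Jha and Saias [5] prove $\#\mathrm P$-hardness for path dependent options. In the PSPACE-hard problems of [8] and [12], the decisions influence later states or distributions. Here the dynamics is geometric Brownian motion, and the only decision is when to stop.

As for upper bounds, the random tree of [3] has depth $N$, the expansion of [6] has depth of order $1/\varepsilon$ at accuracy $\varepsilon$, and the mesh of [1] stores a number of points which is a power of $1/\varepsilon$. For American type and $\varepsilon=2^{-L}$, none of these gives polynomial space. General succinctly described Markov decision problems with long horizons are EXPTIME-hard [10].

**Remark 1** (1) The hardness concerns errors which are exponentially small compared with $K+\sum x_i$, in models with more assets than Brownian factors. It does not conflict with the convergence theorem of [9], and it does not exclude a running time polynomial in $1/\varepsilon$.

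(2) We do not prove hardness for ordinary basket puts with nonnegative yields, or for ordinary basket puts of American type.

## 2 Preliminary Results

We write $\mathrm{poly}(\cdot)$ for a fixed polynomial, which may change from line to line.

Let $P$ be a stochastic matrix on a finite set $\mathcal X$, and let $g_n:\mathcal X\to[0,1]$, $n=0,\dots,M$. A randomized rule is a family $p$ of stopping probabilities $p_n:\mathcal X\to[0,1]$, $n<M$. Put $H(p)=-p\log p-(1-p)\log(1-p)$. For $\varepsilon\ge0$ define $U=U^{p,\varepsilon}$ by

$$U_M=g_M,\qquad U_n=p_ng_n+(1-p_n)PU_{n+1}+\varepsilon H(p_n),\tag{2}$$

and let $V^\varepsilon=\sup_pU^{p,\varepsilon}$. Then $V^0$ is the value function of the stopping problem. For $\varepsilon>0$, maximizing in (2) gives

$$V^\varepsilon_n=PV^\varepsilon_{n+1}+\varepsilon\log\big(1+e^{(g_n-PV^\varepsilon_{n+1})/\varepsilon}\big).$$

Let $\ell\ge\log(M+1)$ be a positive integer, and let $\|\cdot\|$ be the supremum norm in $(n,x)$.

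Entropy regularization and its policy iteration are well known; see [4] and [7]. Policy iteration with a changing parameter is also studied in [15]. What we need is an improvement step whose radius and gain do not depend on $M$.

**Lemma 2** (1) *If $0\le\varepsilon'\le\varepsilon$, then $0\le V^\varepsilon-V^{\varepsilon'}\le(\varepsilon-\varepsilon')\ell$. Also $0\le V_n^1-\log(M-n+1)\le1$.*

(2) *Let $\varepsilon>0$ and $\|u-V^\varepsilon\|\le\varepsilon$. Define $p_n=(1+e^{(Pu_{n+1}-g_n)/\varepsilon})^{-1}$. Then $0\le V^\varepsilon-U^{p,\varepsilon}\le3\varepsilon/4$.*

*Proof.* We have $U^{p,\varepsilon}=U^{p,0}+\varepsilon R^p$, where $R^p_M=0$ and $R^p_n=H(p_n)+(1-p_n)PR^p_{n+1}$. Since $\max_p\{H(p)+(1-p)\log j\}=\log(j+1)$, induction gives $0\le R^p_n\le\log(M-n+1)$. The upper bound is attained by $p_n=1/(M-n+1)$. As $0\le U^{p,0}\le1$, assertion (1) follows.

For assertion (2), put $a=(g_n-Pu_{n+1})/\varepsilon$ and $h=P(u_{n+1}-V^\varepsilon_{n+1})/\varepsilon$. Then $|h|\le1$ and $H(p_n)=\log(1+e^a)-p_na$. Hence

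$$\begin{aligned}V^\varepsilon_n-\big(p_ng_n+(1-p_n)PV^\varepsilon_{n+1}+\varepsilon H(p_n)\big)&=\varepsilon\big(\log(1+p_n(e^h-1))-p_nh\big)\\&\le\varepsilon p_n(e^h-1-h)\le\tfrac34\varepsilon p_n.\end{aligned}$$

Therefore

$$V^\varepsilon_n-U_n\le p_n\cdot\tfrac34\varepsilon+(1-p_n)P(V^\varepsilon_{n+1}-U_{n+1}).$$

The right side is a convex combination, so backward induction gives the claim. ∎

**Corollary 3** *Suppose that $M\le2^s$, that the states are strings of $s$ bits, and that $P(x,y)$ and $g_n(x)$ can be computed to $k$ digits in space $\mathrm{poly}(s,k)$. Then $V^0_0(x)$ can be computed to $k$ digits in space $\mathrm{poly}(s,k)$.*

*Proof.* Take $\ell=s+1$ and $\varepsilon_j=(1-1/(8\ell))^j$. We define functions $u^j$ with $\|u^j-V^{\varepsilon_j}\|\le\varepsilon_j$. Let $u^0_n$ be a dyadic number within $1/2$ of $\log(M-n+1)+1/2$. Given $u^j$, form the rule $p$ of Lemma 2 (2) with $\varepsilon=\varepsilon_j$, and let $u^{j+1}$ approximate $U=U^{p,\varepsilon_j}$ within $\varepsilon_j/8$. By Lemma 2,

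$$-\varepsilon_j/8\le V^{\varepsilon_{j+1}}-U\le3\varepsilon_j/4.$$

So $\|u^{j+1}-V^{\varepsilon_{j+1}}\|\le7\varepsilon_j/8\le\varepsilon_{j+1}$. Moreover $\|u^J-V^0\|\le(1+\ell)\varepsilon_J$, which is at most $2^{-k}$ for some $J=O(s(k+s))$.

It remains to evaluate $u^{j+1}$ at one point from values of $u^j$. Put $A_n=\mathrm{diag}(1-p_n)P$, $h_n=p_ng_n+\varepsilon_jH(p_n)$ and $h_M=g_M$. Then

$$U_n=\sum_{i=n}^MA_nA_{n+1}\cdots A_{i-1}h_i.$$

We compute an entry of a matrix product as Savitch [13] does. We split the product into two halves and sum over the middle state, recomputing the entries of both halves whenever they are needed.

Each call returns a nonnegative approximation from below, with a new error of at most $2^{-l}$. All computed matrices are then substochastic. By induction, a product of $i$ factors has error at most $(2i-1)2^{s-l}$ in the maximum row sum norm. Since $0\le h_i\le2$, the error in $U_n$ is $O(2^{3s-l})$, and $l=O(s+k)$ is enough.

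This procedure is deterministic, so it defines a function $u^{j+1}$. The whole recursion has depth $O(Js)$, and each call keeps $\mathrm{poly}(s,k)$ bits. ∎

We turn to the tools for hardness. Deciding the truth of a quantified Boolean formula $\Phi$ is PSPACE-complete [14]. Optimal stopping offers only sums and the convex operation $(\,\cdot-\theta)^+$. These give "and" directly, but they give "or" only when at most one input is true. We arrange this by a familiar device from the theory of alternation: one player announces the values of both subformulas, and the other chooses which to check.

**Lemma 4** *There is a polynomial $m_0$ with the following property. From $\Phi$ and any $m\ge m_0(|\Phi|)$ one can compute, in time $\mathrm{poly}(m)$, constants $\theta_0,\dots,\theta_{m-1}\in\{1/2,3/2\}$ and a function*

$$\theta_m=-\tfrac12+\sum_i\lambda_i^2\quad\text{on }\mathbb R^m.$$

*Here the $\lambda_i$ are at most $m$ affine forms, each with integer coefficients whose absolute values have sum at most $7$. Moreover there are functions $F_n:\{0,1\}^n\to\{0,1\}$ such that $F_{m+1}=0$, $F_0$ is the truth value of $\Phi$, and for $0\le n\le m$ and $\omega\in\{0,1\}^n$,*

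$$F_{n+1}(\omega0)+F_{n+1}(\omega1)-\theta_n(\omega)\ \begin{cases}=1/2,&F_n(\omega)=1,\\ \le-1/2,&F_n(\omega)=0.\end{cases}\tag{3}$$

*Proof.* Let $\Phi$ be in prenex form with variables $\xi_1,\dots,\xi_l$. Let $\Phi_i(\xi_1,\dots,\xi_i)$ be its truth value after the first $i$ variables have been fixed. Our first $3l$ bits are

$$\alpha_1^0,\alpha_1^1,\xi_1,\ \dots,\ \alpha_l^0,\alpha_l^1,\xi_l.$$

Put $\gamma_0=1$ and $\gamma_i=\alpha_i^{\xi_i}$. Condition $C_i$ says that $\gamma_{i-1}=\alpha_i^0\vee\alpha_i^1$ if the $i$-th quantifier is existential, and that $\gamma_{i-1}=\alpha_i^0\wedge\alpha_i^1$ if it is universal. Let $C$ be the conjunction of $C_1,\dots,C_l$ and $\gamma_l=\Phi_l(\xi)$.

Write $C$ as a circuit of NAND gates. For a gate with inputs $a,a'$, append two bits $c,c'$ and the equation $a+a'=2(1-c)+c'$. This equation has exactly one solution in bits, and $c$ is the output of the gate. Add the equation which says that the circuit outputs $1$. Finally pad to $m$ bits, with equations forcing the new bits to be $0$. These are the equations $\lambda_i=0$.

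Let $F_m$ be the indicator of the set of solutions. If bit $n+1$ is one of the $\xi_i$, put $F_n(\omega)=F_{n+1}(\omega0)\wedge F_{n+1}(\omega1)$ and $\theta_n=3/2$. Otherwise put $F_n(\omega)=F_{n+1}(\omega0)\vee F_{n+1}(\omega1)$ and $\theta_n=1/2$. For (3) we must check that no "or" has two true inputs.

This holds after the first $3l$ bits, since those bits have at most one extension to a solution. Also $F_{3l}=C$. We claim that $F_{3i}=1$ if and only if $C_1,\dots,C_i$ hold and $\gamma_i=\Phi_i$.

Assume the claim for $i$. Then $F_{3i-1}=1$ if and only if $C_1,\dots,C_i$ hold and $\alpha_i^\xi=\Phi_i(\xi_1,\dots,\xi_{i-1},\xi)$ for both values of $\xi$. At most one pair $(\alpha_i^0,\alpha_i^1)$ qualifies, so neither of the two preceding levels has an "or" with two true inputs. For this pair, $C_i$ means $\gamma_{i-1}=\Phi_{i-1}$. This proves the claim for $i-1$, and the case $i=0$ gives $F_0=\Phi$. ∎

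Next we make a Brownian stopping problem carry out the recursion (3). From now on $m$ is large, $N=m+1$, $t_n=n/N$, and $W$ is an $N$-dimensional Brownian motion. We write points of $\mathbb R^N$ as $y=(y',z)$ with $y'\in\mathbb R^m$, and likewise $W=(W',Z)$. Put

$$\rho=2^{-m^4},\qquad\rho_*=2^{-m^5},\qquad\delta=\rho^{1/2},\qquad\eta=2^{-m^2}.$$

Let $\varphi$ be the density of $W_{1/N}$, and put

$$Q(y)=\rho^{-2}|y'|^2+\rho_*^{-2}z^2,\qquad I=\int(\tfrac12-Q)^+dy,\qquad\kappa=I\,\varphi(m,0,\dots,0).$$

The number $\kappa$ has a closed form, and $\log(1/\kappa)=2m^5\log2+O(m^3)$.

For $0\le n\le m$ define

$$f_n(y')=\rho^{-2}\sum_{j\le n}\Big(\frac{\cosh y_j-\cosh m}{\sinh m}\Big)^2+2\rho^{-2}\sum_{n<j\le m}(\cosh y_j-1)+\theta_n.$$

For $n=m$, the function $\theta_m$ is evaluated at the point with coordinates $\frac12+\frac{\sinh y_j}{2\sinh m}$. Each $f_n$ is a linear combination of the functions $e^{\nu\cdot y'}$ with $\nu\in\mathbb Z^m$, $|\nu|_1\le2$, and its coefficients are bounded by $2^{O(m^4)}$.

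For adapted costs $c=(c_0,\dots,c_m)$ put

$$\Delta(c)=\sup_{1\le\tau\le N}E\Big[-\sum_{n<\tau}c_n\Big],$$

where $\tau$ is an integer valued stopping time. Clearly

$$|\Delta(c)-\Delta(\tilde c)|\le\sum_nE|c_n-\tilde c_n|.\tag{4}$$

**Lemma 5** *Let $\chi_n$ be measurable functions on $\mathbb R^N$ such that $\chi_n(y)\ge m^{-7}z^2$ everywhere, and $|\chi_n(y)-z^2|\le\eta z^2$ when $|z|\le\delta$. Let*

$$c_n=\kappa^{-n}\big(f_n(W'_{t_n})+\rho_*^{-2}\chi_n(W_{t_n})\big).$$

*If $m$ exceeds an absolute constant, then $\Delta(c)\ge1/3$ when $\Phi$ is true, and $\Delta(c)\le-1/3$ when $\Phi$ is false.*

*Proof.* Put $\hat c_n=f_n+\rho_*^{-2}\chi_n$ and define

$$w_N=0,\qquad h_n=\kappa^{-1}\varphi*w_{n+1},\qquad w_n=(h_n-\hat c_n)^+.$$

By dynamic programming, $\Delta(c)=h_0(0)-\hat c_0(0)$. For $\omega\in\{0,1\}^n$ let

$$y_\omega=\big((2\omega_1-1)m,\dots,(2\omega_n-1)m,0,\dots,0\big),$$

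and let $O_\omega$ be the ball of radius $\delta$ about $y_\omega$.

Outside these $2^n$ balls, some coordinate is at distance at least $\delta/\sqrt N$ from all its values at the centres. The corresponding term of $\hat c_n$ is then at least $1/(4N\rho)$, and the other terms have sum at least $-1/2$. So

$$\hat c_n\ge e^{m^3}\quad\text{outside }\bigcup_\omega O_\omega.\tag{5}$$

Since $(\cosh(m+u)-\cosh m)/\sinh m=u+O(u^2)$ for small $u$, we also have

$$\hat c_n(y)=\theta_n(\omega)+O(\eta)+(1+O(\eta))\,Q(y-y_\omega)\quad\text{on }O_\omega.\tag{6}$$

All implied constants in this proof are absolute.

Put $\varepsilon_n=(Cm)^{N-n}\eta$ with a large absolute constant $C$. Note that $m\varepsilon_0\to0$ as $m\to\infty$. We prove the following by backward induction.

*The function $w_n$ vanishes outside the balls $O_\omega$ with $F_n(\omega)=1$. Its integral over each of these balls lies between $(1-\varepsilon_n)I$ and $(1+\varepsilon_n)I$.*

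This is trivial for $n=N$. Assume it for $n+1$. Then $\int w_{n+1}\le2^{m+1}I$, and so

$$h_n\le\kappa^{-1}\varphi(0)\,2^{m+1}I=2^{m+1}e^{Nm^2/2}\le e^{m^3}.$$

By (5), $w_n$ vanishes outside the balls $O_\omega$, $\omega\in\{0,1\}^n$.

Let $y\in O_\omega$. In the integral defining $h_n(y)$, replace the kernel on each ball $O_{\omega'}$ of the next date by the constant $\varphi(y_\omega-y_{\omega'})$. As $|\nabla\varphi|\le\sqrt N\varphi(0)$, the error is at most $2\delta\sqrt Ne^{m^3}\le\eta$.

The centres $y_{\omega0}$ and $y_{\omega1}$ are at distance $m$ from $y_\omega$. All other centres of the next date are at distance at least $\sqrt5\,m$, and together they contribute at most $2^{m+1}e^{-2Nm^2}\le\eta$. By the definition of $\kappa$,

$$h_n(y)=F_{n+1}(\omega0)+F_{n+1}(\omega1)+O(\varepsilon_{n+1}).$$

For $n=m$ this holds because $h_m=0$. Let $a$ be the left side of (3). With (6) we obtain

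$$h_n(y)-\hat c_n(y)=a+O(\varepsilon_{n+1})-(1+O(\eta))\,Q(y-y_\omega),\qquad y\in O_\omega.\tag{7}$$

If $F_n(\omega)=0$, then $a\le-1/2$ and $w_n=0$ on $O_\omega$. If $F_n(\omega)=1$, then $a=1/2$. For $a'$ near $1/2$ and $\gamma$ near $1$, the function $(a'-\gamma Q)^+$ is supported in the ball of radius $\delta$ about $0$, and

$$\int(a'-\gamma Q)^+dy=I\,(2a')^{1+N/2}\gamma^{-N/2}.$$

By (7), $w_n$ lies on $O_\omega$ between translates of two such functions. Its integral there is thus $I(1+O(m\varepsilon_{n+1}))$, which completes the induction. The lemma follows from (7) with $n=0$ and $y=0$. ∎

The last lemma is needed only for ordinary basket puts.

**Lemma 6** *Let $u\ge0$ and $\sigma_j=1+j/J$, $j=0,\dots,J$. Let $\beta_j$ be the real part of $\prod_{k\ne j}\frac{iu-\sigma_k}{\sigma_j-\sigma_k}$. Then $|\beta_j|\le(J(u+2))^J$, and for $t\le1$,*

$$\Big\|e^{u^2t/2}\cos(uZ_t)-\sum_j\beta_je^{\sigma_jZ_t-\sigma_j^2t/2}\Big\|_{L^2}\le2^{-J}e^{(2u+6)^2/2}.$$

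*Proof.* The bound on $\beta_j$ is clear. The function $\psi(\sigma)=e^{\sigma Z_t-\sigma^2t/2}$ is entire, and $\|\psi(\sigma)\|_{L^2}=e^{|\sigma|^2t/2}$. By Hermite's formula, the error at $iu$ of its Lagrange interpolation at the nodes $\sigma_j$ is

$$\frac1{2\pi i}\oint_{|\sigma|=2u+6}\frac{\psi(\sigma)}{\sigma-iu}\prod_{j=0}^J\frac{iu-\sigma_j}{\sigma-\sigma_j}\,d\sigma.$$

Each factor of the product has modulus at most $1/2$, and $|\sigma|\le2|\sigma-iu|$. Taking real parts gives the claim. ∎

## 3 Main Result

Consider a family of stopping problems as in Section 1. Each is described by a string of length $s$, which contains $N$ (in binary, or $\infty$) and $L$ (in unary). We assume the following.

**(A1)** The dimensions $D,d$ and the Lipschitz constants of $b$ and $\sigma$ are at most $\mathrm{poly}(s)$. The Lipschitz constant of $g$ and the numbers $|x|,|b(0)|,|\sigma(0)|,|g(0)|$ are at most $2^{\mathrm{poly}(s)}$.

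**(A2)** One algorithm, given the string, computes $x$ and the values of $b,\sigma,g$ at any dyadic point to $k$ digits, in space polynomial in $s$, $k$ and the length of the point.

**Theorem 7** *Under (A1) and (A2), $v^N(x)$ can be computed within $2^{-L}$ in space $\mathrm{poly}(s)$. This includes the case $N=\infty$.*

*Proof.* We reduce the problem to Corollary 3. Let $h=1/M$, where $M$ is a multiple of $N$ if $N<\infty$. For $N=\infty$, round a stopping time $\tau$ up to a multiple $\tau'$ of $h$. Then $\|X_{\tau'}-X_\tau\|_{L^2}\le2^{\mathrm{poly}(s)}\sqrt h$, so restricting to the grid changes the value by at most $2^{\mathrm{poly}(s)}\sqrt h$.

Divide the line into $2^l$ intervals of equal probability for the centred normal law of variance $h$. Replace each coordinate of $B_{(n+1)h}-B_{nh}$ by a dyadic approximation of the median of its interval, and call the resulting vector $\xi_n$. With $l$ and the number of digits polynomial in $s$ and $\log M$, the $L^2$ error is at most $h^2$.

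Let $Y_0$ approximate $x$, and let $Y_{n+1}$ approximate $Y_n+b(Y_n)h+\sigma(Y_n)\xi_n$. In both cases we round deterministically to a fixed dyadic grid, with error at most $h^2$. This is the Euler scheme with an extra error of $L^2$ norm at most $h^2(1+\|\sigma(Y_n)\|_{L^2})$ in each step. The usual argument with the inequalities of Doob and Gronwall gives

$$\big\|\max_n|Y_n-X_{nh}|\big\|_{L^2}\le2^{\mathrm{poly}(s)}\sqrt h,\qquad\big\|\max_n|Y_n|\big\|_{L^2}\le2^{\mathrm{poly}(s)}.$$

The process $Y$ is a Markov chain in the given filtration. So its stopping value in that filtration is the value given by its own backward induction.

Truncate $g$ to $[-G,G]$. Then send $Y$ to an absorbing state with reward $0$ when it leaves the ball of radius $R$. These steps change the value by at most $2^{\mathrm{poly}(s)}(1/G+G/R)$. At steps which are not exercise dates, set the reward to $-G$.

We can choose $M,G,R\le2^{\mathrm{poly}(s)}$ so that the total error is below $2^{-L-1}$. The states now have $\mathrm{poly}(s)$ bits. Transition probabilities are found in polynomial space by running through the $2^{ld}$ equally likely choices of intervals. After an affine rescaling of the reward, Corollary 3 applies. ∎

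We now define the models for the lower bound. Fix a rational $r\ge0$. Let $N=m+1$ and

$$\mathcal N=\{\nu\in\mathbb Z^N;\ |\nu|_1\le2\}.$$

The model $\mathcal M_m$ is driven by the $(N+1)$-dimensional Brownian motion $B=(W^0,W)$ and has $K=1$. It has one asset for each triple $(\nu,k,a)$ with $\nu\in\mathcal N$, $1\le k\le2N+3$ and $a=\pm1$. This asset has volatility vector $(1,\nu)$, yield $q_k=k/(2N+3)$, and sign $a$ in (1). Thus $D=O(m^3)$, the volatilities lie in $[1,\sqrt5]$, and the yields lie in $(0,1]$.

**Theorem 8** *Let $\Phi$ be a quantified Boolean formula. Let $m\ge m_0(|\Phi|)$ exceed an absolute constant, and let $N=m+1$.*

(1) *One can compute in time $\mathrm{poly}(m)$ positive integer initial prices $x$ for $\mathcal M_m$ with the following properties. If $\Phi$ is true, then*

$$v^\infty(x)-g(x)\ge\Delta^N(x)\ge8D.$$

*If $\Phi$ is false, then*

$$\Delta^N(x)\le-8D\quad\text{and}\quad v^\infty(x)-g(x)\le3D.$$

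(2) *One can compute in time $\mathrm{poly}(m)$ an ordinary basket put with $r=0$, volatilities in $[1,3]$, and yields of both signs bounded by $\mathrm{poly}(m)$, such that $\Delta^N(x)\ge1/4$ if $\Phi$ is true and $\Delta^N(x)\le-1/4$ if $\Phi$ is false.*

*Proof.* For $\nu\in\mathbb R^N$ write $\mathcal E_\nu(t)=\exp(\nu\cdot W_t-|\nu|^2t/2)$. All coefficients below are given by explicit formulas and Lagrange interpolation. They are bounded by $2^{\mathrm{poly}(m)}$ and can be computed to polynomially many digits in polynomial time.

*Assertion (1), Step 1: the rewards at the dates.* Take the costs of Lemma 5 with $\chi_n=2(\cosh z-1)$. They have the form $c_n=\sum_{\nu\in\mathcal N}c_{n,\nu}\mathcal E_\nu(t_n)$. Put

$$G_n=\kappa^{-m}+\sum_{i=n}^mE[c_i\mid\mathcal F_{t_n}]=\sum_{\nu\in\mathcal N}\gamma_{n,\nu}\mathcal E_\nu(t_n),\qquad n=0,\dots,N.$$

We have $c_i\ge0$ for $i<m$ and $c_m\ge-\kappa^{-m}/2$. So $G_n=\Gamma_n(W_{t_n})$ with a positive function $\Gamma_n$. Since $G_n-E[G_{n+1}\mid\mathcal F_{t_n}]=c_n$,

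$$\sup_{\tau\ge1}E[G_\tau]-G_0=\Delta(c).\tag{8}$$

Let $V=G_0+\Delta(c)^+$ be the value of this Bermuda type problem.

*Step 2: the rewards between the dates.* Put $\zeta=\zeta(t)=e^{-t/(2N+3)}$ and $\zeta_n=\zeta(t_n)$. The gaps between these nodes are at least a constant times $N^{-2}$. Let $\pi_\nu$ be the polynomial of degree at most $N$ with $\zeta_n\pi_\nu(\zeta_n)=\gamma_{n,\nu}$ for all $n$. For $\Lambda\ge0$ put

$$\gamma_\nu(t)=\zeta\Big(\pi_\nu(\zeta)-\Lambda\prod_{n=0}^N(\zeta-\zeta_n)^2\Big)=\sum_{k=1}^{2N+3}\alpha_{\nu,k}e^{-q_kt},$$

$$G^\Lambda(t)=\sum_\nu\gamma_\nu(t)\mathcal E_\nu(t).$$

Then $G^\Lambda(t_n)=G_n$ and $G^\Lambda\le G^0$.

For $0<h<1/(2N)$ let $\widetilde W_t=W_{t+h}-W_h$, and put

$$R=\sum_{n=0}^N\ \sup_{t\in[0,1],\,|t-t_n|\le h}\big|G^0(t)-\Gamma_n(\widetilde W_{t_n})\big|.$$

Doob's inequality, applied to each $\mathcal E_\nu$, gives $E[R]\le2^{\mathrm{poly}(m)}\sqrt h$. Choose $h=2^{-\mathrm{poly}(m)}$ with $E[R]\le1/30$. Then choose $\Lambda=2^{\mathrm{poly}(m)}$ so that every $\gamma_\nu(t)\le0$ whenever $t$ is farther than $h$ from all the dates.

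Let $\tau$ be a stopping time with values in $[0,1]$. Let $n^*$ be the index with $|\tau-t_{n^*}|\le h$, or $n^*=N$ if there is none. Then

$$G^\Lambda(\tau)^+\le\Gamma_{n^*}(\widetilde W_{t_{n^*}})+R.$$

Now $n^*$ is a stopping time for $(\mathcal F_{t_n+h})_n$, and $\widetilde W$ is a Brownian motion for $(\mathcal F_{t+h})_t$. Hence

$$\sup_{0\le\tau\le1}E[G^\Lambda(\tau)^+]\le V+1/30.\tag{9}$$

*Step 3: the initial prices.* Choose positive integers with

$$|x_{\nu,k,-1}-x_{\nu,k,1}-30D\,\alpha_{\nu,k}|\le1.$$

Let $Y_t=\exp(W^0_t-t/2)$. The reward (1) differs from $30D\,Y_t\,G^\Lambda(t)^+$ by at most $1+\sum_{\nu,k}Y_t\mathcal E_\nu(t)$. This bound is a martingale with mean $1+D/2\le D$.

The factor $Y_t$ disappears under the measure with density $Y_1$, and $W$ remains a Brownian motion under that measure. So (8) gives

$$|\Delta^N(x)-30D\,\Delta(c)|\le2D,$$

and Lemma 5 gives both bounds for $\Delta^N(x)$. The inequality $v^\infty-g\ge\Delta^N$ is trivial. If $\Phi$ is false, then $V=G_0$, and (9) gives

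$$v^\infty(x)\le30D\,G_0+2D\le g(x)+3D.$$

This proves assertion (1).

*Assertion (2), Step 1: the costs which a basket put can produce.* Let $r=0$ and $B=W$, and consider first the linear reward $K-\sum_iS^i_t$. Its expected decrease from $t_n$ to $t_{n+1}$ is

$$\sum_ix_i(e^{-q_i/N}-1)\,e^{-q_it_n}\,\mathcal E_{\sigma_i}(t_n).\tag{10}$$

Growing terms therefore have positive coefficients. On the other hand, very small yields of either sign give nearly martingale terms of either sign. So we look for costs as in Lemma 5 which consist of a martingale and a positive growing term. This is the purpose of the coordinate $Z$.

*Step 2: costs of this form.* Put $\mu=N\log(1/\kappa)$, so that $0<\mu=O(m^6)$ and $e^{\mu t_n}=\kappa^{-n}$. Let $u_k=\sqrt{2(\mu+k)}$. In this step $\nu$ runs over the elements of $\mathcal N$ whose last coordinate is $0$. Interpolation at the nodes $e^{t_0},\dots,e^{t_m}$ gives numbers $\phi_{\nu,k}$, bounded by $2^{O(m^4)}$, with

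$$f_n(W'_{t_n})=\sum_\nu\sum_{k=0}^m\phi_{\nu,k}\,e^{kt_n}\,\mathcal E_\nu(t_n),\qquad n=0,\dots,m.$$

Let $\alpha=2\rho_*^{-2}/(1+u_0^2)$ and define

$$\tilde c_n=\alpha e^{\mu t_n}\big(\cosh Z_{t_n}-\cos(u_0Z_{t_n})\big)+\sum_{\nu,k}\phi_{\nu,k}\,\mathcal E_\nu(t_n)\,e^{u_k^2t_n/2}\cos(u_kZ_{t_n}).$$

Every term except the one with $\cosh$ is a martingale. We can write

$$\tilde c_n=\kappa^{-n}\big(f_n+\rho_*^{-2}(\chi+e_n)\big)(W_{t_n}),\qquad\chi(z)=\frac{2(\cosh z-\cos u_0z)}{1+u_0^2},$$

where $e_n$ collects the terms with a factor $\cos(u_kz)-1$. We have $\chi\ge z^2/(1+u_0^2)$ and $\chi=z^2(1+O(\mu z^2))$. Also

$$|e_n(y)|\le\rho_*^2\,2^{O(m^4)}z^2\qquad\text{if }|y'|_\infty\le m^4.$$

So $\chi_n=\chi+e_n1_{\{|y'|_\infty\le m^4\}}$ satisfies the hypothesis of Lemma 5. Let $c_n$ be the corresponding costs.

The difference $c_n-\tilde c_n$ has $L^2$ norm at most $e^{O(m^6)}$. It vanishes outside an event of probability at most $2me^{-m^8/2}$. By Schwarz's inequality, $\sum_nE|c_n-\tilde c_n|=o(1)$ as $m\to\infty$.

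*Step 3: the assets.* Apply Lemma 6 with $J=m^7$ to each factor $e^{u_k^2t/2}\cos(u_kZ_t)$. Then round $\alpha$, $\mu$ and the resulting coefficients to rational numbers of polynomial length. With a total $L^1$ error $o(1)$, the costs $\tilde c_n$ become

$$\frac\alpha2e^{(\mu+1/2)t_n}\big(\mathcal E_{\mathbf e}(t_n)+\mathcal E_{-\mathbf e}(t_n)\big)+\sum_i\alpha_i\mathcal E_{\sigma_i}(t_n).\tag{11}$$

Here $\mathbf e=(0,\dots,0,1)$, the sum has $\mathrm{poly}(m)$ terms, the $\alpha_i\ne0$ do not depend on $n$, and $1\le|\sigma_i|\le3$.

For the first two terms take assets with volatility vectors $\pm\mathbf e$, yield $q=-\mu-1/2$ and initial price $\alpha/(2(e^{-q/N}-1))$. For each other term take an asset with volatility vector $\sigma_i$ and

$$q_i=-\varepsilon\,\mathrm{sgn}(\alpha_i),\qquad x_i=\frac{\alpha_i}{e^{-q_i/N}-1}>0.$$

Then (10) and (11) differ by at most $2\varepsilon\sum_i|\alpha_i|$ in $L^1$. A suitable $\varepsilon=2^{-\mathrm{poly}(m)}$, followed by rounding of the initial prices, makes the sum of these errors over $n$ equal to $o(1)$.

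Finally put $A_n=\sum_iS^i_{t_n}$, and take an integer $K=2^{\mathrm{poly}(m)}$ with $K\ge m\sum_nE[A_n^2]$. Then $\sum_nE[(A_n-K)^+]\le1/m$, so the positive part in (1) changes $\Delta^N(x)$ by $o(1)$. By (4), $\Delta^N(x)=\Delta(c)+o(1)$, uniformly in $\Phi$. Lemma 5 now gives assertion (2). ∎

**Corollary 9** *The basket pricing problem is PSPACE-complete. It remains so under each of the following restrictions:*

1. *the models $\mathcal M_m$ with $N=m+1$;*
2. *the models $\mathcal M_m$ with $N=\infty$;*
3. *ordinary basket puts with $r=0$, yields of either sign, and finite $N$ written in unary.*

*Proof.* Take the discounted prices $e^{-rt}S^i_t$ and $Ke^{-rt}$ as the state. The SDE is linear and the reward is Lipschitz, so (A1) and (A2) hold and Theorem 7 applies.

Conversely, $g(x)$ can be computed exactly. By Theorem 8, an approximation of $v^N(x)$ within $1/16$ decides $\Phi$ in each of the three cases. ∎

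The model $\mathcal M_m$ does not depend on $\Phi$. So Theorem 8 (1) is a statement about a single function $\Delta^{m+1}$ for each $m$, and it answers the question of storage.

**Corollary 10** *Let $\mathcal O$ be an oracle. Suppose that there is a polynomial time machine with access to $\mathcal O$ and, for each $m$ and $k$, a stored string of length $\mathrm{poly}(m,k)$ with the following property. Given the string, the machine finds the sign of $\Delta^{m+1}(x)$ in $\mathcal M_m$ for every $x\in\{1,\dots,2^k\}^D$ with $|\Delta^{m+1}(x)|\ge1$. Then $\mathrm{PSPACE}\subset\mathrm P^{\mathcal O}/\mathrm{poly}$.*

*Proof.* In Theorem 8 (1), both $m$ and a bound $k$ on the length of the $x_i$ can be taken to be polynomials in $|\Phi|$. The stored string then serves as advice for all formulas of that length. ∎

Without an oracle, the corollary covers every regression rule which is evaluated in polynomial time from polynomially many basis functions and coefficients of polynomial length, whatever the number of paths used to fit it. With $\mathcal O=\#\mathrm P$, it covers such rules even when prices of European basket options are among the basis functions.
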